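# Efficiency Limits for Tuned Local Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local modal regression adapts to the error distribution by tuning one bandwidth in its loss. We determine, up to absolute constants, the largest asymptotic efficiency that tuning within a family of even losses can guarantee. The error is independent of the covariate, has variance at most $\kappa^2$, and is the sum of a standard normal variable and an independent symmetric variable $W$. An oracle selects the loss from a family whose scores have pseudo-dimension at most $d$, and the benchmark is local likelihood with the true density. For $d\ge3$, the best worst-case efficiency has order $\min(1,d/\log\kappa)^{1/2}$ when $W$ is a normal scale mixture, and $\min(1,d/\kappa)^{1/2}$ when $W$ is unimodal. For general $W$, and $d$ between an absolute constant and $\kappa^2$, the order is $\{d\log(e\kappa^2/d)/\kappa^2\}^{2/3}$. The optimally tuned Gaussian kernel attains only $1/\log\kappa$, $1/\kappa$ and $1/\kappa^2$. For fixed $d$, an explicit two-parameter family attains the first two optimal orders, and the third up to its logarithmic factor.

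**Key words:** Fisher information; Local M-estimator; Maximin efficiency; Modal regression; Pseudo-dimension.

## 1 Introduction

Choosing a loss function by minimizing an estimated asymptotic variance is an idea that goes back to Huber (1964). Yao, Lindsay and Li (2012) used it in nonparametric regression, with a negative Gaussian kernel as the loss and its bandwidth as the tuning parameter. They proved that the optimally tuned estimator is asymptotically at least as efficient as local least squares. In their simulations it also came close to local likelihood with the true error density. Other families of losses have been tuned by Chichignoud and Lederer (2014), Kao, Xu and Zhang (2023), and Chacón and Fernández Serrano (2024).

Full efficiency is available if the entire score function is estimated. See Stone (1975) and Beran (1978) for location, and Young, Shah and Samworth (2026) for local polynomial regression. Feng, Kao, Xu and Samworth (2024) optimize over all convex losses. These methods search infinite-dimensional classes. We know of no earlier result that determines how much efficiency the best family of a given finite dimension can guarantee.

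In this paper we answer that question, up to absolute constants and under oracle tuning, for three nested classes of symmetric errors with a normal component. For any family of even losses of finite dimension, we construct an error density at which all its members obey the same efficiency bound. We then construct families that attain these bounds. The Gaussian kernel turns out to have a suboptimal order in every class. For unimodal errors, for example, a two-parameter kernel raises the guarantee from order $\kappa^{-1}$ to $\kappa^{-1/2}$, and no family of fixed dimension achieves a better order.

Section 2 defines the problem and states the results. Section 3 applies them to losses in current use, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Tuned Local M-Estimators

Let $(x_i,y_i)$, $i=1,\dots,n$, be a random sample from $Y=m(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has an even density $g$. For an even loss $\rho$, the local linear M-estimator of $m(x_0)$ is the intercept of a consistent local minimizer of
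$$\sum_{i=1}^nK_{h_1}(x_i-x_0)\,\rho\{y_i-\beta_0-\beta_1(x_i-x_0)\}.\tag{2.1}$$
Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $\phi=\phi_1$. Local modal regression takes $\rho=-\phi_h$. Up to constant factors, its scores $\psi=\rho'$ form the family
$$\Gamma=\{\psi_h(t)=te^{-t^2/(2h^2)}:h>0\}.$$

Under the usual regularity conditions, the leading bias of the estimator does not depend on $\psi$. Its asymptotic variance is $\int K^2/\{nh_1f_X(x_0)J(\psi,g)\}$, where $f_X$ is the design density and
$$J(\psi,g)=\frac{(\int\psi g')^2}{\int\psi^2g}.\tag{2.2}$$
See Fan and Jiang (2000), and Theorem 2.2 of Yao, Lindsay and Li (2012), where $1/J$ is written $GF^{-2}$.

Our theorems concern the functional (2.2), so they require no smoothness of $\psi$. A *score* is any odd measurable function, and we put $J=0$ when the denominator is zero or infinite. By the Cauchy–Schwarz inequality, $J(\psi,g)\le I(g)=\int g'^2/g$, with equality for local likelihood. For a family $\Psi$ of scores and a class $\mathcal G$ of densities, define
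$$J(\Psi,g)=\sup_{\psi\in\Psi}J(\psi,g),\qquad \operatorname{eff}(\Psi,\mathcal G)=\inf_{g\in\mathcal G}\frac{J(\Psi,g)}{I(g)}.$$
This is a worst-case efficiency in the spirit of Gastwirth (1966), except that the score is selected after $g$ is known.

Let $\kappa\ge3$, and suppose that
$$\epsilon=Z+W,\qquad Z\sim N(0,1)\text{ independent of }W,\qquad\operatorname{var}(\epsilon)\le\kappa^2.\tag{2.3}$$
We consider three classes of densities of the form (2.3):

- $\mathcal M_\kappa$: $W$ is a scale mixture of centered, possibly degenerate, normal laws.
- $\mathcal U_\kappa$: $W$ is symmetric and unimodal about zero.
- $\mathcal S_\kappa$: $W$ is symmetric about zero.

Then $\mathcal M_\kappa\subset\mathcal U_\kappa\subset\mathcal S_\kappa$. Every member is positive and smooth, with $\kappa^{-2}\le I(g)\le1$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

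### 2.1 Dimension of a family

A count of parameters alone does not limit a family, since one real number can encode many. We use the pseudo-dimension of Pollard (1990). For a class $\mathcal F$ of real functions, this is the largest $n$ for which there are points $t_1,\dots,t_n$ and levels $y_1,\dots,y_n$ such that every subset of $\{1,\dots,n\}$ equals $\{i:u(t_i)>y_i\}$ for some $u\in\mathcal F$. Because $J$ ignores constant factors, we define $\dim\Psi$ to be the pseudo-dimension of $\{\alpha\psi:\alpha\in\mathbb R,\ \psi\in\Psi\}$ on $(0,\infty)$.

Three standard facts will be used.

**(D1)** If the difference of any two members of $\mathcal F$ changes sign at most $d-1$ times, the pseudo-dimension is at most $d$. To see this, compare the functions that realize the two alternating subsets.

**(D2)** $\dim(\Psi\cup\Psi')\le\dim\Psi+\dim\Psi'+1$. This follows from the lemma of Sauer (1972), that a class of sets of VC dimension $d$ has at most $\sum_{i\le d}\binom ni$ traces on $n$ points.

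**(D3)** Pseudo-dimension does not increase under a change of variable, multiplication by a fixed positive function, or a fixed nondecreasing transformation of the values.

For example, (D1) gives $\dim\Gamma\le2$.

### 2.2 Theoretical properties

We begin with bounds that hold for every family.

**Theorem 2.1.** *Let $\kappa\ge3$, let $d\ge1$ be an integer, and let $\Psi$ be any family of scores with $\dim\Psi\le d$. Then*

*(a)* $\operatorname{eff}(\Psi,\mathcal M_\kappa)\le C(d/\log\kappa)^{1/2}$;

*(b)* $\operatorname{eff}(\Psi,\mathcal U_\kappa)\le C(d/\kappa)^{1/2}$;

*(c)* $\operatorname{eff}(\Psi,\mathcal S_\kappa)\le C\{d\log(e\kappa^2/d)/\kappa^2\}^{2/3}$, *provided $d\le\kappa^2$.*

To attain these bounds, define for $0<a<b<\infty$
$$\psi_{a,b}(t)=\operatorname{sgn}(t)\,|t|^{-1/2}\,\mathbf 1\{a<|t|\le b\}.\tag{2.4}$$
This is the score of local modal regression with the flat-topped kernel proportional to
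$$\Big(\sqrt b-\sqrt{\max(|t|,a)}\Big)_+.$$
Let $\Psi_k$ consist of the linear combinations of at most $k$ functions of the form (2.4).

**Theorem 2.2.** *For every $k\ge1$, we have $\dim\Psi_k\le4k-1$. For every $\kappa\ge3$,*

*(a)* $\operatorname{eff}(\Psi_k,\mathcal M_\kappa)\ge c\min(1,k/\log\kappa)^{1/2}$;

*(b)* $\operatorname{eff}(\Psi_k,\mathcal U_\kappa)\ge c\min(1,k/\kappa)^{1/2}$;

*(c)* $\operatorname{eff}(\Psi_k,\mathcal S_\kappa)\ge c\min(1,k/\kappa^2)^{2/3}$.

The family $\Psi_k$ does not depend on $\kappa$ and is invariant under changes of scale. Theorem 2.2 therefore also holds when the error is multiplied by an unknown positive constant.

The square roots have a simple explanation. Information can sit at $N$ places: about $\log\kappa$ scales in $\mathcal M_\kappa$, or about $\kappa$ unit intervals in $\mathcal U_\kappa$. If $s$ places share it equally, a score concentrated at $k\le s$ of them collects a fraction $k/s$. Since $g'$ has one sign on $(0,\infty)$, a score spread over all the places collects a fraction $s/N$. The larger fraction is at least $\sqrt{k/N}$.

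The two bounds for $\mathcal S_\kappa$ differ by a logarithm. The next theorem shows that the logarithm in Theorem 2.1(c) is necessary. Put
$$\mathcal E(d,\mathcal G)=\sup\{\operatorname{eff}(\Psi,\mathcal G):\dim\Psi\le d\}.$$

**Theorem 2.3.** *For $\kappa\ge3$ and integers $d\ge3$,*
$$\mathcal E(d,\mathcal M_\kappa)\asymp\min\Big(1,\frac d{\log\kappa}\Big)^{1/2},\qquad \mathcal E(d,\mathcal U_\kappa)\asymp\min\Big(1,\frac d\kappa\Big)^{1/2}.$$
*There is an absolute constant $d_0$ such that, for $d_0\le d\le\kappa^2$,*
$$\mathcal E(d,\mathcal S_\kappa)\asymp\Big\{\frac d{\kappa^2}\log\frac{e\kappa^2}d\Big\}^{2/3}.$$

The family that gains the logarithm comes from a random construction. Unlike $\Psi_k$, it depends on $\kappa$ and on the scale fixed in (2.3).

### 2.3 Relative efficiency of the Gaussian kernel

We now compare the original procedure with these limits.

**Theorem 2.4.** *For $\kappa\ge3$,*
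$$\operatorname{eff}(\Gamma,\mathcal M_\kappa)\asymp\frac1{\log\kappa},\qquad\operatorname{eff}(\Gamma,\mathcal U_\kappa)\asymp\frac1\kappa,\qquad\operatorname{eff}(\Gamma,\mathcal S_\kappa)\asymp\frac1{\kappa^2}.$$

Table 1 collects the results. At the optimal $h_1$, and when $m''(x_0)\ne0$, the corresponding ratios of asymptotic mean squared errors are the $4/5$ powers of its entries.

Table 1: Order of the worst-case efficiency relative to local likelihood

| Errors | Gaussian kernel | Two-parameter family (2.4) | Best family of fixed dimension $d\ge d_0$ |
|---|---|---|---|
| $\mathcal M_\kappa$ | $(\log\kappa)^{-1}$ | $(\log\kappa)^{-1/2}$ | $(\log\kappa)^{-1/2}$ |
| $\mathcal U_\kappa$ | $\kappa^{-1}$ | $\kappa^{-1/2}$ | $\kappa^{-1/2}$ |
| $\mathcal S_\kappa$ | $\kappa^{-2}$ | at least $\kappa^{-4/3}$ | $\kappa^{-4/3}(\log\kappa)^{2/3}$ |

## 3 Examples and Application

### 3.1 Losses in current use

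A natural extension of local modal regression combines $k$ Gaussian kernels with free weights and bandwidths. The difference of two such scores is $t$ times a sum of at most $2k$ exponentials in $t^2$, so it has at most $2k-1$ sign changes. Theorem 2.1 thus applies with $d=2k$. By (D1), it also applies with $d=O(k)$ to scores made of $k$ polynomial pieces of bounded degree with free knots. These include the Huber, Hampel and biweight scores.

More generally, $\dim\Psi$ is finite whenever the scores are definable, jointly in $t$ and finitely many parameters, in the real field with exponentiation. Indeed, that structure is o-minimal (Wilkie, 1996), and definable families of sets in an o-minimal structure have finite VC dimension (Laskowski, 1992). This covers the $L_p$ and Student losses and the two-parameter kernels of Chacón and Fernández Serrano (2024). Each of these families, and any finite union of them, has worst-case efficiency $O(\kappa^{-1/2})$ on $\mathcal U_\kappa$.

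Theorem 2.1 also shows that a fixed positive efficiency requires dimension of order at least $\log\kappa$, $\kappa$ and $\kappa^2$ in the three classes. By Theorem 2.2, dimensions of these orders suffice for efficiency bounded away from zero.

### 3.2 An improved modal procedure

For unimodal errors, the coefficients used in the proof of Theorem 2.2 all have the same sign. The resulting procedure is then local modal regression with a unimodal kernel density. For general symmetric errors the coefficients may have both signs, and it is a local M-estimator.

The jumps in (2.4) can be removed. Replace each jump of the indicator by a $C^3$ polynomial ramp of fixed degree and free width. As the widths shrink, the new scores converge to the old ones in $L^2(g)$, so their values of $J$ converge. The dimension remains $O(k)$ by (D1).

We may also adjoin $\Gamma$, by (D2). This gives a family of smooth losses of dimension $O(k)$ that satisfies the three bounds of Theorem 2.2. Under oracle tuning it is at least as efficient as the procedure of Yao, Lindsay and Li (2012) at every density considered. In particular, it keeps full efficiency at the normal.

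## 4 Discussion

We have determined how far the worst-case efficiency of local modal regression can be improved by changing its family of losses. The closest mathematical precedent is the theory of approximation by classes of finite pseudo-dimension, due to Maiorov and Ratsaby (1999). As in that theory, our impossibility proofs start from a packing bound. Here, however, the quantity to be controlled is a small correlation with the true score, in a norm that itself depends on $g$. Normal smoothing as in (2.3) is used by Gupta, Lee and Price (2023) to obtain finite-sample information bounds. Yamasaki and Tanaka (2023) optimize the modal kernel when its bandwidth tends to zero, which is a different regime.

Our results concern asymptotic variances under oracle tuning. This strengthens Theorem 2.1, but we have not analyzed a data-driven selector for $\Psi_k$. The constants are not optimized, so the comparisons are informative for large $\kappa$. They do not conflict with the simulations of Yao, Lindsay and Li (2012), whose contaminated normal law lies in $\mathcal M_3$. Student laws have no normal component and are outside the scope of Theorem 2.2. The bounds in Theorem 2.1 remain valid for any larger class of errors.

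## APPENDIX: PROOFS

We use the following theorem of Haussler (1995). Let $\mathcal F$ be a class of measurable $[0,1]$-valued functions of pseudo-dimension at most $d$, let $P$ be a probability measure, and let $0<\eta\le1$. Then $\mathcal F$ contains an $\eta$-net in $L^1(P)$ with at most $e(d+1)(2e/\eta)^d$ members.

Write $\langle u,v\rangle=\int uv$.

**Lemma A.1.** *Let $1\le d\le N$ be integers. Let $\mathcal F$ be a class of measurable functions on $\mathbb R$ of pseudo-dimension at most $d$, with $\int u^2\le1$ for all $u\in\mathcal F$. Suppose $|v_j(t)|\le e^{-|t-j|}$ for $j=1,\dots,N$.*

*(a) There is a set $S\subset\{1,\dots,N\}$ of size $s=\lceil\sqrt{dN}/2\rceil$ such that*
$$\sup_{u\in\mathcal F}\sum_{j\in S}|\langle u,v_j\rangle|\le C\sqrt d.$$

*(b) For independent uniform signs $\xi_j$,*
$$\mathrm E\sup_{u\in\mathcal F}\Big(\sum_{j=1}^N\xi_j\langle u,v_j\rangle\Big)^2\le Cd\log(eN/d).$$

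**Proof.** Put $V(t)=\sum_{j\le N}e^{-|t-j|}$, so that $V\le3$ and $\int V=2N$. Let $\bar u$ be $u$ truncated to $[-d^{-1/2},d^{-1/2}]$. Since $|u-\bar u|\le\sqrt d\,u^2$, we have $\int|u-\bar u|V\le3\sqrt d$.

By (D3), Haussler's theorem applies to the functions $(1+\sqrt d\,\bar u)/2$. Take $P$ with density $V/(2N)$ and $\eta=d/N$. For each $u$ there is then a net element $\bar u_0$ with $\int|\bar u-\bar u_0|V\le4\sqrt d$.

Let $\mathcal V$ be the set of vectors $z=(\langle\bar u_0,v_j\rangle)_{j\le N}$ obtained from the net. Then $\log|\mathcal V|\le Cd\log(eN/d)$, and every $u\in\mathcal F$ has a $z\in\mathcal V$ with
$$\sum_j|\langle u,v_j\rangle-z_j|\le7\sqrt d.\tag{A.1}$$
Also $|z_j|\le2/\sqrt d$, and the Cauchy–Schwarz inequality gives $\sum_jz_j^2\le2\int\bar u_0^2V\le6$.

Hoeffding's inequality and a union bound give $\mathrm E\max_{z\in\mathcal V}(\sum_j\xi_jz_j)^2\le C\log(2|\mathcal V|)$. With (A.1), this proves (b).

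For (a), let $\zeta_j$ be independent Bernoulli variables with mean $p=\sqrt{d/N}$, and put $\lambda=\log(e/p)\ge1$. Then $\log|\mathcal V|\le Cd\lambda$. For $z\in\mathcal V$, set $y_j=\sqrt d\,|z_j|/2\in[0,1]$. We have $\sum y_j^2\le3d/2$ and $\sum y_j\le\sqrt{3dN/2}$. Since $e^{\lambda y}-1\le\lambda y+e^\lambda y^2$ on $[0,1]$,
$$\log\mathrm E\exp\Big(\lambda\sum_j\zeta_jy_j\Big)\le p\lambda\sum_jy_j+pe^\lambda\sum_jy_j^2\le6d\lambda.$$
By Markov's inequality and a union bound, with probability at least $0.9$ we have $\sum\zeta_jy_j\le Cd$ for all $z\in\mathcal V$. The Chernoff bound gives
$$P\Big(\sum\zeta_j<pN/2\Big)\le e^{-pN/8}\le e^{-1/8}<0.9.$$
Hence some realization has at least $s$ selected indices and satisfies $\sum\zeta_j|z_j|\le C\sqrt d$ for all $z\in\mathcal V$. Keep $s$ of these indices and apply (A.1). □

**Proof of Theorem 2.1.** Each example has the form
$$g=\alpha g_0+\sum_j\gamma_jB_j\ \ge\ g_0/2,\qquad0\le\alpha\le1,$$
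where $g_0$ is a fixed positive even density and the $B_j$ are even. If $J(\psi,g)>0$, we can rescale $\psi$ so that $\int_0^\infty\psi^2g_0=1$. Then $\int\psi^2g\ge1$ and $|\int\psi g_0'|\le\sqrt{2I(g_0)}$, so
$$J(\psi,g)\le4I(g_0)+8\Big(\sum_j\gamma_j\int_0^\infty\psi B_j'\Big)^2.\tag{A.2}$$
This normalization does not depend on the coefficients $\gamma_j$.

(a) Let $N=\lfloor\log\kappa\rfloor$. We may assume $d\le N$, since efficiency is at most one. Take $g_0=\phi_\kappa$, $B_j(t)=e^{j/2}\phi(te^{-j})$ and $\gamma=\kappa^{-3/2}/4$. For $S\subset\{1,\dots,N\}$, put
$$g=(1-w)g_0+\gamma\sum_{j\in S}B_j,\qquad w=\gamma\sum_{j\in S}e^{3j/2}\le\frac12.\tag{A.3}$$
This is a normal mixture with standard deviations in $[1,\kappa]$, so $g\in\mathcal M_\kappa$. We have $g\le C/\kappa$, all terms decrease on $(0,\infty)$, and $\int B_j'^2=\int\phi'^2$. Therefore
$$I(g)\ge c\kappa\gamma^2|S|\ge c|S|/\kappa^2.\tag{A.4}$$

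With $t=e^x$, write $\int_0^\infty\psi B_j'=\langle u,v_j\rangle$, where
$$u(x)=\psi(t)\sqrt{tg_0(t)},\qquad v_j(x)=B_j'(t)\sqrt{t/g_0(t)}.$$
The functions $u$ have unit norm, and their class has pseudo-dimension at most $d$ by (D3). With $r=e^{x-j}\ge t/\kappa$,
$$|v_j(x)|\le C\sqrt\kappa\,r^{3/2}e^{-r^2/4}\le C\sqrt\kappa\,e^{-|x-j|}.$$
Choose $S$ by Lemma A.1(a). Then (A.2) gives $J(\Psi,g)\le C(\kappa^{-2}+\gamma^2\kappa d)\le Cd/\kappa^2$. By (A.4), the efficiency is at most $Cd/s\le C\sqrt{d/N}$.

(b) Let $N=\lfloor\kappa\rfloor$, and again assume $d\le N$. Take $g_0=\phi_N$, $B_j=\mathbf 1_{[-j,j]}*\phi$ and $\gamma=1/(4Ns)$, where $s=\lceil\sqrt{dN}/2\rceil$. For $|S|=s$, put
$$g=(1-w)g_0+\gamma\sum_{j\in S}B_j,\qquad w=2\gamma\sum_{j\in S}j\le\frac12.$$
Then $g\in\mathcal U_\kappa$ and $g\le C/N$. For $t>0$,
$$0\le-B_j'(t)=\phi(t-j)-\phi(t+j)\le\phi(t-j),$$
and $\int B_j'^2=\pi^{-1/2}(1-e^{-j^2})\ge c$. It follows that $I(g)\ge cN\gamma^2s\ge c/(Ns)$.

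For $j\le N$, the inequality $t^2\le2(t-j)^2+2N^2$ gives
$$\phi_N(t)^{-1/2}\le C\sqrt N\,e^{(t-j)^2/4}.\tag{A.5}$$
Put $u=\psi\sqrt{g_0}$ and $v_j=B_j'/\sqrt{g_0}$ on $(0,\infty)$, and extend both by zero. Then $|v_j(t)|\le C\sqrt Ne^{-|t-j|}$. Choosing $S$ by Lemma A.1(a), we get $J(\Psi,g)\le C\{N^{-2}+d/(Ns^2)\}$ from (A.2). The efficiency is at most
$$C(s/N+d/s)\le C\sqrt{d/N}.$$

(c) We may assume that $\kappa$ exceeds a large absolute constant. Put
$$D=d\log(e\kappa^2/d),\qquad N=\lceil(D\kappa^4)^{1/3}\rceil,\qquad w=\frac{\kappa^2}{4N^2},\qquad\gamma=\frac{\phi(1)w}{2N}.$$
Since $d\le D\le\kappa^2$, we have $\max(d,\kappa)\le N\le2\kappa^2$. Let $\chi=\mathbf 1_{(-1,-1/2]}-\mathbf 1_{(-1/2,0]}$, let $\xi_j$ be independent uniform signs, and set
$$f_0=(1-w)\phi_{\kappa/2}+w\phi_N,\qquad f(t)=f_0(t)+\gamma\sum_{j=1}^N\xi_j\chi(|t|-j).$$
Then $f$ is a symmetric density with $f_0/2\le f\le3f_0/2$. Its second moment is at most $3\kappa^2/4$, so $g=f*\phi\in\mathcal S_\kappa$.

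Here $g=g_0+\gamma\sum\xi_jB_j$, with $g_0=f_0*\phi$, $B_j(t)=\beta(t-j)+\beta(-t-j)$ and $\beta=\chi*\phi$. Convexity of Fisher information gives $I(g_0)\le4/\kappa^2$. Also $g_0\ge w\phi_N/2$, and $|B_j'(t)|\le Ce^{-(t-j)^2/3}$ for $t>0$. By (A.5),
$$|B_j'(t)|/\sqrt{g_0(t)}\le C\sqrt{N/w}\,e^{-|t-j|}.$$
Lemma A.1(b) and (A.2) now yield
$$\mathrm EJ(\Psi,g)\le C(\kappa^{-2}+wD/N).$$

For $t\ge N/2$, we have $g(t)\le C(\kappa^2/t^3+w/N)\le Cw/N$. Moreover $\mathrm Eg'^2\ge\gamma^2\sum_jB_j'^2$. As $j\to\infty$, the integral $\int_j^\infty B_j'^2$ tends to $\int_0^\infty\beta'^2>0$, so it is at least $c$ for $j\ge N/2$. Thus
$$\mathrm EI(g)\ge c(N/w)\gamma^2N\ge cw.$$
Some choice of signs therefore has
$$\frac{J(\Psi,g)}{I(g)}\le\frac{\mathrm EJ(\Psi,g)}{\mathrm EI(g)}\le C\Big(\frac{N^2}{\kappa^4}+\frac DN\Big)\le C(D/\kappa^2)^{2/3}.\qquad\square$$

For the remaining proofs, let $g\in\mathcal S_\kappa$, $q=\sqrt g$ and $J_k=J(\Psi_k,g)$. Note that $I(g)=8\int_0^\infty q'^2$. For $A=(a,b]$ with $0\le a<b$, define
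$$\Lambda(A)=\frac{\{g(a)-g(b)\}^2}{(b-a)\max_{[a,b]}g}.$$
If $g$ is monotone on $A$, then $\{q(a)+q(b)\}^2\ge\max_{[a,b]}g$, and hence
$$\Lambda(A)\ge\{q(a)-q(b)\}^2/(b-a).\tag{A.6}$$

**Lemma A.2.** *(a) Any $k$ or fewer disjoint intervals satisfy $\sum_i\Lambda(A_i)\le6J_k$.*

*(b) We have $\|g\|_\infty\ge3/(16\kappa)$ and $\|g\|_\infty^2\le24J_1$. In particular, $\kappa^{-2}\le CJ_1$.*

**Proof.** Fix $A=(a,b]$. Put $\bar g=\max_{[a,b]}g$, $J_A=\sup_{a<t<b}J(\psi_{t,b},g)$ and $H(t)=\int_t^by^{-1/2}g'(y)\,dy$. By (2.2), $H(t)^2\le J_A\,\bar g\log(b/t)$. Integration by parts gives
$$g(b)-g(a)=\sqrt a\,H(a)+\int_a^b\frac{H(t)}{2\sqrt t}\,dt,$$
where the first term vanishes if $a=0$. Otherwise $a\log(b/a)\le b-a$. By the Cauchy–Schwarz inequality,
$$\Big(\int_a^b\frac{\sqrt{\log(b/t)}}{2\sqrt t}\,dt\Big)^2\le(\sqrt b-\sqrt a)\cdot2\sqrt b\le2(b-a).$$
Thus $\Lambda(A)\le(1+\sqrt2)^2J_A\le6J_A$.

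If scores $\psi_i$ have disjoint supports, the coefficients $\alpha_i=-\int\psi_ig'/\int\psi_i^2g$ give
$$J\Big(\sum_i\alpha_i\psi_i,\,g\Big)=\sum_iJ(\psi_i,g).\tag{A.7}$$
This proves (a).

Chebyshev's inequality gives $P(|\epsilon|\le2\kappa)\ge3/4$, which proves the first claim of (b). Let $g$ attain its maximum at $a\ge0$. The positive half-line has mass $1/2$, so there is a $b$ with $0<b-a\le1/\|g\|_\infty$ and $g(b)\le\|g\|_\infty/2$. Then $\Lambda((a,b])\ge\|g\|_\infty^2/4$, and (a) applies. □

**Lemma A.3.** *Let $N\ge1$ be an integer. Divide each cell $(j^2/N,(j+1)^2/N]$, $0\le j<N$, into 24 equal intervals, and number these $A_1,\dots,A_{24N}$ from left to right. Then*
$$I(g)\le C\Big\{\sum_{i=1}^{24N}\Lambda(A_i)+\frac{\kappa^2}{N^2}\Big\}.$$

**Proof.** Differentiating $g(t)=\mathrm E\phi(t-W)$ shows that $r_l=g^{(l)}/g$ equals $(-1)^l\mathrm E\{H_l(Z)\mid\epsilon=t\}$, where $H_l$ is the Hermite polynomial of degree $l$. By Jensen's inequality, $|r_l|\le C\{\mathrm E(1+Z^6\mid\epsilon=t)\}^{l/6}$ for $l\le3$. Since
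$$q'/q=\tfrac12r_1,\qquad q'''/q=\tfrac12r_3-\tfrac34r_1r_2+\tfrac38r_1^3,$$
we obtain
$$\int(1+t^2)\{q'(t)^2+q'''(t)^2\}\,dt\le C\,\mathrm E\{(1+\epsilon^2)(1+Z^6)\}\le C\kappa^2.\tag{A.8}$$
In particular, $\int_N^\infty q'^2\le C\kappa^2/N^2$.

Cell $j$ has length $\eta=(2j+1)/N$, and $\eta^4\le81(1+t^2)/N^2$ at each of its points $t$. Call the cell *good* if $\eta^2\|q'''\|\le\|q'\|$, with $L^2$ norms taken over the cell. By (A.8), the other cells together contribute at most $C\kappa^2/N^2$ to $\int q'^2$.

On a good cell with $\|q'\|>0$, rescale $q'$ to a function $u$ on $[0,1]$ with $\|u\|_2=1$ and $\|u''\|_2\le1$. Each of $[0,1/3]$ and $[2/3,1]$ contains a point where $|u|\le\sqrt3$. Thus $|u'|\le6\sqrt3$ somewhere, and $|u'|\le6\sqrt3+1<12$ everywhere. Since $|u|\ge1$ somewhere, $|u|\ge1/2$ throughout one of the 24 subintervals. On the corresponding $A_i$, the density is monotone, and (A.6) gives $\Lambda(A_i)\ge\|q'\|^2/96$. Summing over the good cells completes the proof. □

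**Proof of Theorem 2.2.** The difference of two members of $\Psi_k$ is $t^{-1/2}$ times a step function with at most $4k-1$ nonzero steps. So (D1) gives the dimension bound.

We use a form of Stechkin's inequality (see DeVore, 1998). If $\delta_j\ge0$ is summable and any $k$ of the $\delta_j^2$ have sum at most $B$, then
$$\sum_j\delta_j^2\le B+\sqrt{B/k}\,\sum_j\delta_j.\tag{A.9}$$
Indeed, every term other than the $k$ largest is at most $\sqrt{B/k}$. We prove (b) first, since (a) uses part of its argument.

(b) By Khinchin's theorem, the law of $W$ is a mixture of uniform laws on $[-v,v]$, $v\ge0$, with some mixing measure $\mu$. Consequently, for $t>0$,
$$-g'(t)=t\phi(t)R(t),\qquad R(t)=\int\frac{\sinh(vt)}{vt}\,e^{-v^2/2}\,d\mu(v),$$
where the ratio is one at $v=0$. The function $R$ is nondecreasing on $(0,\infty)$. It is log-convex because it is a positive mixture of exponentials.

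For $0<t\le2\le y\le3$, it follows that $|g'(y)|\ge e^{-9/2}|g'(t)|$. Since $q$ decreases,
$$|q'(t)|\le e^{9/2}\{q(2)-q(3)\},\qquad0<t\le2.\tag{A.10}$$

Now let $t>2$. Convexity of $\log\{|g'(y)|/y\}+y^2/2$ implies that $|g'(y)|\ge|g'(t)|/4$ throughout at least one of $[t,t+1]$ and $[t-1,t]$. In the first case, $q(t)-q(t+1)\ge|q'(t)|/4$.

In the second case, put $r=|g'(t)|/g(t)$. If $r\le1$, then $g(t-1)/g(t)\ge1+r/4\ge e^{r/5}$. If $r>1$, convexity of $\log g(y)+y^2/2$, which follows from (2.3), gives $g(t-1)/g(t)\ge e^{r-1/2}\ge e^{r/5}$. Either way, $q(t-1)-q(t)\ge q(t)r/10=|q'(t)|/5$.

We have shown that $|q'(t)|\le5\{q(t-1)-q(t+1)\}$ for $t>2$. With (A.10), this gives
$$I(g)\le C\sum_{j\ge0}\delta_j^2,\qquad\delta_j=q(j)-q(j+1).\tag{A.11}$$
By (A.6) and Lemma A.2(a), we may take $B=6J_k$ in (A.9). By Lemma A.2(b),
$$\Big(\sum_j\delta_j\Big)^2=g(0)\le C\kappa g(0)^2\le C\kappa J_k.$$
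Hence $I(g)\le CJ_k(1+\sqrt{\kappa/k})$, which proves (b).

(a) For a normal scale mixture, $\log g(\sqrt v)$ is convex in $v$. With $r=|g'(t)|/g(t)$, the tangent at $v=t^2$ gives $g(t/2)\ge g(t)e^{3tr/8}$. Therefore $q(t/2)-q(t)\ge3t|q'(t)|/8$.

Now define $\delta_j=2^{-j/2}\{q(2^j)-q(2^{j+1})\}$ for $j\ge0$. For $j\ge1$, the last inequality bounds the integral of $q'^2$ over $[2^j,2^{j+1}]$ by $C(\delta_{j-1}^2+\delta_j^2)$. By (A.10), the integral over $[0,2]$ is at most $C\delta_1^2$. Also $g(t)\le1/(2t)$, so $\delta_j^2\le4^{-j}$. With $L=\lceil\log_2\kappa\rceil$, we get
$$I(g)\le C\Big(\sum_{j<L}\delta_j^2+\kappa^{-2}\Big).\tag{A.12}$$

For $y>1$, we have $g(1)-g(y)\ge q(1)\{q(1)-q(y)\}$. The function $t^{-1/2}\mathbf 1_{(1,2^L]}(t)$ is a positive mixture of the indicators $\mathbf 1_{(1,y]}$. It follows that
$$\int_1^{2^L}t^{-1/2}|g'|\ \ge\ q(1)\int_1^{2^L}t^{-1/2}|q'|\ \ge\ \frac{q(1)}{\sqrt2}\sum_{j<L}\delta_j.$$
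Since $\int_1^{2^L}g(t)t^{-1}dt\le g(1)L$, the score $\psi_{1,2^L}$ shows that $(\sum_{j<L}\delta_j)^2\le LJ_k$. As before, (A.9) applies with $B=6J_k$. Together with (A.12) and Lemma A.2(b), this gives $I(g)\le CJ_k(1+\sqrt{L/k})$.

(c) Split the intervals of Lemma A.3 into groups of at most $k$. Lemma A.2 then gives
$$I(g)\le CJ_k\,(1+N/k+\kappa^4/N^2).$$
Take $N=\lceil(k\kappa^4)^{1/3}\rceil$. □

The next lemma adapts the random construction of set systems with small intersections and no large independent set, due to Erdős and Hajnal (1966).

**Lemma A.4.** *Let $M,k$ be positive integers such that $r=M/k$ exceeds a suitable absolute constant. There is a collection $\mathcal C$ of subsets of $\{1,\dots,M\}$, of VC dimension at most $20k$, with the following property. If $r^{-1/2}\le p\le1/2$, every subset of size at least $pM$ contains a member of $\mathcal C$ of size $\lfloor k\log r/\log(2/p)\rfloor$.*

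**Proof.** For each integer $1\le a\le k\log r$, draw $\lceil r^{3k}\rceil$ uniform subsets of size $a$, all independently. Since $M\le r^k$, there are at most $2r^{4k}$ draws.

Let $|E|\ge pM$ and $a=\lfloor k\log r/\log(2/p)\rfloor$. For large $r$, we have $1\le a\le k\log r\le pM/2$. One draw of size $a$ lies in $E$ with probability at least $(p/2)^a\ge r^{-k}$. The probability that no such draw does is at most $\exp(-r^{2k})\le e^{-M^2}$. There are at most $M2^M$ pairs $(E,a)$, so the containment property fails with probability less than $1/2$.

Two given draws share at least $20k$ points with probability at most
$$\Big(\frac{e(k\log r)^2}{20kM}\Big)^{20k}\le r^{-10k}.$$
The probability that some pair does is therefore also less than $1/2$. Fix an outcome that avoids both failures. If $20k+1$ points were shattered, one member would contain all of them and another exactly $20k$ of them, which is impossible. □

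**Proof of Theorem 2.3.** The first two assertions follow from Theorems 2.1 and 2.2, with $k=\lfloor(d+1)/4\rfloor$.

For the third, let $1\le k\le\kappa^2$ and $D=k\log(e\kappa^2/k)$. It suffices to construct a family of dimension at most $d_0k$ with efficiency at least $c(D/\kappa^2)^{2/3}$, and then take $k=\lfloor d/d_0\rfloor$. Put
$$N=\lceil(D\kappa^4)^{1/3}\rceil,\qquad M=24N,\qquad r=M/k\ge24(\kappa^2/k)^{2/3}.$$
We may assume that $r$ is large, since otherwise $\Psi_k$ suffices. Note that $k\log r\ge2D/3$.

Take the intervals $A_i$ of Lemma A.3 and the collection $\mathcal C$ of Lemma A.4. Let $\Psi$ consist of the odd extensions of:

1. the function $t$;
2. all linear combinations of at most $k$ of the indicators $\mathbf 1_{A_i}$;
3. the functions $\sum_{i\in T}\mathbf 1_{A_i}$ with $T\in\mathcal C$.

The first two classes have dimension $O(k)$ by (D1). By Sauer's lemma, the multiples of the third realize at most $(n+1)\{en/(20k)\}^{20k}$ subsets on $n\ge20k$ points with given levels. Its dimension is thus $O(k)$ as well. By (D2), $\dim\Psi\le d_0k$ for an absolute constant $d_0$.

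Fix $g\in\mathcal S_\kappa$ and define
$$m_i=\int_{A_i}g,\qquad\Delta_i=\int_{A_i}g',\qquad z_i=\Delta_i^2/m_i\ge\Lambda(A_i),\qquad\bar z=\frac1M\sum_iz_i.$$
If $M\bar z\le\kappa^2/N^2$, Lemma A.3 gives $I(g)\le C\kappa^2/N^2$. The linear score has $J\ge\kappa^{-2}$, so its efficiency is at least $cN^2/\kappa^4\ge c(D/\kappa^2)^{2/3}$.

Assume now that $M\bar z>\kappa^2/N^2$, so that $I(g)\le CM\bar z$. It is enough to prove
$$J(\Psi,g)\ge ck\bar z\log r,\tag{A.13}$$
because the efficiency is then at least $cD/N\ge c(D/\kappa^2)^{2/3}$. If the $k$ largest $z_i$ have sum at least $k\bar z\log r$, then (A.13) follows from (A.7).

Otherwise the remaining $z_i$ are each below $\bar z\log r$, and their sum is at least $3M\bar z/4$. Those below $\bar z/2$ contribute at most $M\bar z/2$. For $l\ge0$, let $E_l$ be the set of remaining indices with $2^{l-1}\bar z\le z_i<2^l\bar z$. Then $\sum_l2^l|E_l|\ge M/4$. Hence, for some $l$ with $2^{l-1}\le\log r$,
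$$|E_l|\ge\theta M,\qquad\theta=4^{-l}/8\ge(32\log^2r)^{-1}.$$

We next find many indices in $E_l$ with comparable masses $m_i$. Since $r$ is large, $\theta N\ge4$. Every $A_i$ with $i>\theta M/2$ therefore lies to the right of $\theta^2N/16$. Also $\Delta_i=-\mathrm E(Z;\epsilon\in A_i)$, so Hölder's inequality gives $z_i^2/m_i\le\mathrm E(Z^4;\epsilon\in A_i)$. Consequently,
$$\sum_{i>\theta M/2}\Big(m_i+\frac{z_i^2}{m_i}\Big)\le\frac{C\,\mathrm E\{\epsilon^2(1+Z^4)\}}{\theta^4N^2}\le\frac{C\kappa^2}{\theta^4N^2}\le C\theta^{-4}M\bar z.$$
By Markov's inequality, at least $\theta M/4$ indices in $E_l$ have $m_i+z_i^2/m_i\le C\theta^{-5}\bar z$. Since $z_i\ge\bar z/2$, they satisfy
$$c\theta^5\bar z\le m_i\le C\theta^{-5}\bar z.$$

Group these indices by the sign of $\Delta_i$ and by $\lfloor\log_2m_i\rfloor$. There are at most $C\log(1/\theta)\le C/\theta$ groups. One group thus has size at least $pM$, where $p=c\theta^2$ lies in $[r^{-1/2},1/2]$ for large $r$. By Lemma A.4, it contains a set $T\in\mathcal C$ with $|T|\ge ck\log r/(l+1)$. On $T$, the $\Delta_i$ have one sign and the $m_i$ agree within a factor of two. The corresponding score therefore has
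$$J=\frac{2(\sum_{i\in T}\sqrt{z_im_i})^2}{\sum_{i\in T}m_i}\ge|T|\min_{i\in T}z_i\ge c\,\frac{2^l}{l+1}\,k\bar z\log r.$$
This proves (A.13). □

**Proof of Theorem 2.4.** Put $F_h=-\int\psi_hg'=\mathrm E\psi_h'(\epsilon)$, $G_h=\int\psi_h^2g$ and $J^*=\sup_hF_h^2/G_h$.

*Lower bounds.* Letting $h\to\infty$, as in Theorem 2.4(a) of Yao, Lindsay and Li (2012), gives $J^*\ge\kappa^{-2}$. Since $I(g)\le1$, this settles $\mathcal S_\kappa$.

For unimodal $g$, we have $F_h\ge ch\{g(h/2)-g(h)\}$ and $G_h\le Cg(0)h^3$. Thus $g(h/2)-g(h)\le C\sqrt{J^*g(0)h}$. Summing over $h=t,t/2,t/4,\dots$ and dividing by $q(0)$ gives
$$q(0)-q(t)\le C\sqrt{J^*t}.$$
For $g\in\mathcal M_\kappa$, each $\delta_j^2$ in (A.12) is therefore at most $CJ^*$, so $I(g)\le CJ^*\log\kappa$. For $g\in\mathcal U_\kappa$, take $t=1/g(0)$, where $g(t)\le g(0)/2$. This gives $g(0)^2\le CJ^*$. By (A.11) and Lemma A.2(b), $I(g)\le Cg(0)\le C\kappa J^*$.

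*Upper bounds.* Our examples have the form $g=\alpha\phi_\kappa+g_1$, with $1/2\le\alpha\le1$ and $g_1\ge0$. For such densities,
$$G_h\ge c\min(h,\kappa)^3/\kappa,\qquad|F_h|\le1,\qquad\Big|\int\psi_h\phi_\kappa'\Big|\le\sqrt{2G_h}/\kappa.$$
It follows that $J^*\le C\kappa^{-2}$ as soon as
$$\Big|\int\psi_hg_1'\Big|\le C(h/\kappa)^{3/2}\qquad\text{for }h\le\kappa.\tag{A.14}$$

For $\mathcal M_\kappa$, take (A.3) with $S=\{1,\dots,N\}$. By (A.4), $I(g)\ge c\kappa^{-2}\log\kappa$. Condition (A.14) holds because, for $t>0$,
$$|g_1'(t)|=\gamma t^{-1/2}\sum_j(te^{-j})^{3/2}\phi(te^{-j})\le C\kappa^{-3/2}t^{-1/2}.$$

For the other two classes, we use the identity $\psi_h*\phi=(h/y)^3\psi_y$, where $y^2=1+h^2$.

For $\mathcal U_\kappa$, take $\alpha=1/2$ and $g_1=(4\kappa)^{-1}\mathbf 1_{[-\kappa,\kappa]}*\phi$. Then $g\le C/\kappa$ and $\int g'^2\ge c/\kappa^2$, so $I(g)\ge c/\kappa$. Moreover,
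$$\Big|\int\psi_hg_1'\Big|=\tfrac12(h/y)^3e^{-\kappa^2/(2y^2)}\le C(h/\kappa)^3.$$

For $\mathcal S_\kappa$, take $\alpha=1/2$ and $g_1(t)=\{\phi(t-\kappa/2)+\phi(t+\kappa/2)\}/4$. Then $g\le1$, and $|g'(t)|\ge|\phi'(t-\kappa/2)|/4$ for $t>\kappa/2$, so $I(g)\ge c$. Finally,
$$\Big|\int\psi_hg_1'\Big|=\tfrac12(h/y)^3|\psi_y'(\kappa/2)|\le C(h/\kappa)^3.$$
Thus (A.14) holds in all three cases. Dividing $J^*\le C\kappa^{-2}$ by the respective lower bounds on $I(g)$ completes the proof. □
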